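# Is a High Quality Firm's Best Equilibrium Profit U-Shaped in the Precision of Word of Mouth? ... Nearly, for Every Quality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Buyers of a new product hear about it from sources of varying reliability. Foroughifar and Soberman (2021) show that, as such information becomes more precise, a high quality monopolist's profit falls and then rises, while a low quality monopolist's profit falls. They assume two equally likely precision levels, an even prior, and a bad product of small value. We drop these assumptions, raise the informativeness of all sources proportionally, and study the equilibrium that is best for the high quality firm, allowing mixed strategies. In their market, we prove the U-shape for every value of the bad product. For arbitrary distributions of source reliability and consumer skill, the U-shape can fail, but only slightly. High quality profit at an intermediate precision exceeds the larger of the two endpoint profits by at most 3.2%, and by at most 1.21% if the prior on high quality is at most one half. If that prior is at least one half, low quality profit falls until it reaches the value of the bad product and then stays there.

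**Keywords:** Price Signalling, Word of Mouth, Comparative Statics

## 1 Introduction

A shopper who is considering a new appliance may hear about it from a repair technician, a long-time user, or someone who has only seen it in a store. She may know which of these she is listening to, have a rough idea, or have no idea. As a category matures, all of these sources become more informative. Does the seller of a good product gain?

Foroughifar and Soberman (2021), henceforth FS, give an answer in their Proposition 2. The profit of a high quality firm is U-shaped in precision, and that of a low quality firm is decreasing. In their market, half of the signals are pure noise and the rest share one precision. Each consumer either recognizes precision perfectly or not at all, and the two qualities are equally likely. The bad product must also be worth less than a cutoff, which is at most one fifth of the value of the good product. Above the cutoff, their pooling equilibrium can cease to exist.

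We ask three questions. (1) Does the result hold for every quality gap? (2) How much of it survives when sources and consumers differ in arbitrary ways? (3) Which restrictions cannot simply be dropped?

We keep the FS game, in which a monopolist with zero cost knows whether its quality is high or low and posts a price. FS select the pooling equilibrium that the high quality firm likes best. We apply the same criterion to all perfect Bayesian equilibria, including those in which the firm or indifferent consumers randomize. Our findings concern this selection, and a rise in precision that scales the informativeness of all sources by a common factor.

Our first finding holds for every quality gap and every distribution of reliability and consumer skill. The high quality firm loses from the first gains in precision. Its profit may later have humps, but their height is at most 3.2%, or 1.21% when the prior on high quality is at most one half. With an even prior, its profit rises whenever the average signal is right at least five times out of six. The low quality firm never gains from precision if the prior is at least one half, or if its product is worth at least one ninth of the good one.

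Our second finding is that the U-shape is exact in two classes of markets, again for every quality gap. One class has an even prior, naive and sophisticated consumers, and at least half of the signals informative. It contains the FS market. The other class allows any prior and requires perceived reliability to have an increasing generalized failure rate. In this second class the rising branch may be empty.

The FS result extends to small quality gaps because the high quality firm has a second option. It can set a price so high that the low quality firm, whose customers hear worse reports, would sell too little to imitate it. More precise word of mouth makes this option more profitable. The option is essential: we show that the best pooling profit in the FS market can have an interior local maximum.

Finally, examples mark the limits of these results. With an even prior a hump can exceed 0.75%, so the bound of 1.21% cannot be halved. The exact U-shape can fail when only two fifths of the signals are informative. With a pessimistic prior and a worthless bad product, the low quality firm can gain from precision.

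Section 2 discusses earlier work. Section 3 contains the model and the main results. Section 4 treats smooth distributions and gives the examples, and Section 5 concludes. Proofs are in Appendix A.

## 2 Related Literature

The closest paper is FS, whose game and signal structure we generalize. Their extensions consider more valuable bad products, other priors and other shares of informative signals. They do so one at a time, with formal results only for wholly naive consumers. In particular, they construct a partially separating equilibrium for a range of parameters. Our first contribution is to remove their restriction on the quality gap for every mix of naive and sophisticated consumers.

Lewis and Sappington (1994) and Johnson and Myatt (2006) find that a seller without private information often prefers extreme levels of buyer information. Our Proposition 3 borrows from Johnson and Myatt the idea of treating profit as an upper envelope of quasi-convex functions. A firm that knows its quality is high faces an additional force, since precision moves its customers toward favorable signals. Profit from a given pessimistic marginal consumer can then be concave in precision. Our second contribution is a bound on the resulting humps that does not depend on the distribution of sources.

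Voorneveld and Weibull (2011) study an informed seller facing a buyer with a noisy private signal. They examine how equilibria vary with precision, with attention to the uninformative and perfectly informative limits. Separation sustained by an indifferent buyer who sometimes refuses to buy appears in Ellingsen (1997). Partial imitation of a high price appears in Bester and Ritzberger (2001). Our Lemma 1 uses these familiar forms of equilibrium, and our selection is in the spirit of Mailath, Okuno-Fujiwara and Postlewaite (1993). Kartik and Zhong (2025) describe the posted-price payoffs attainable across all information structures, and Si and Zhou (2026) show that precision can hurt the receiver in a noisy signalling game. Our question is instead how each seller type fares along a path of rising precision.

## 3 The Base Model

A monopolist with zero cost faces a unit mass of consumers with unit demand. Its quality is $Q\in\{G,B\}$, with $\Pr(G)=\mu\in(0,1)$. The good product is worth $1$ and the bad product is worth $v\in[0,1)$. The prior expected value is $m=\mu+(1-\mu)v$.

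Each consumer independently meets a source of reliability $\theta\in[0,1]$, where $\mathbb E\theta>0$. The source calls the product good or bad, and under either quality it is right with probability $(1+t\theta)/2$. We call $t\in[0,1]$ the *precision*. A fully reliable source is right with probability $h=(1+t)/2$, which is the parameter used by FS. The average signal is right with probability
$$\bar w(t)=\tfrac12(1+t\,\mathbb E\theta).$$

The consumer also observes an arbitrary cue about her source. The pair consisting of $\theta$ and the cue is independent of $Q$, and its distribution does not depend on $t$. Given $\theta$ and $Q$, the report is independent of the cue.

### 3.1 How Consumers Update

Let $U=\mathbb E[\theta\mid\text{cue}]$ be *perceived reliability*. Put $Z=U$ after a good report and $Z=-U$ after a bad one. Let $F$ be the distribution of $U$ multiplied by an independent fair sign. Then
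$$\Pr(Z\in dz\mid G)=(1+tz)F(dz),\qquad \Pr(Z\in dz\mid B)=(1-tz)F(dz),$$
and $Z$ is a sufficient statistic for quality.

If the price conveys nothing, a consumer with $Z=z$ is willing to pay $\pi(tz)$, where
$$\pi(s)=\frac{\mu(1+s)+(1-\mu)(1-s)v}{\mu(1+s)+(1-\mu)(1-s)}=m\,\frac{1+\delta s}{1+\beta s},\qquad \beta=2\mu-1,\quad \delta=\frac{2\mu}{m}-1 .$$
Since $-1<\beta<\delta\le1$, the function $\pi$ is strictly increasing.

In a *two-precision market*, $\theta=1$ with probability $\gamma$ and $\theta=0$ otherwise. A share $\lambda$ of consumers is sophisticated and observes $\theta$. The others are naive and have $U=\gamma$. Thus $F$ has mass $\lambda\gamma/2$ at each of $\pm1$, mass $(1-\lambda)/2$ at each of $\pm\gamma$, and mass $\lambda(1-\gamma)$ at $0$. The FS market is the case $\gamma=\mu=1/2$.

### 3.2 The Game

The firm learns $Q$ and posts a price $p\ge0$. Consumers see the price and their own information, and decide whether to buy. A *purchase rule* $d(z)\in[0,1]$ generates sales
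$$y=\int d(z)(1+tz)\,F(dz)\ \text{ for type }G,\qquad x=\int d(z)(1-tz)\,F(dz)\ \text{ for type }B.$$

Threshold rules are conveniently indexed by their *coverage* $r\in[0,1]$. Define
$$\zeta(r)=\max\{z\in\operatorname{supp}F:F([z,1])\ge r\},\qquad M(r)=\int_0^r\zeta(q)\,dq .$$
The rule with coverage $r$ selects the highest signals of total $F$-mass $r$, splitting an atom if necessary. Its marginal signal is $\zeta(r)$, and its sales are
$$y(r,t)=r+tM(r),\qquad x(r,t)=r-tM(r).$$

### 3.3 Equilibrium

**Definition 1.** An equilibrium consists of price distributions $\sigma_G,\sigma_B$, a measurable belief $\nu(p)\in[0,1]$, and measurable purchase rules $d(p,\cdot)$ such that:

1. Each $\sigma_Q$ is concentrated on prices that maximize the profit of type $Q$.
2. Each consumer updates $\nu(p)$ with her signal by Bayes' rule. She buys if the expected value is above $p$ and declines if it is below $p$. A conclusive signal, $|tz|=1$, is believed at every price.
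3. The belief $\nu(p)$ is a version of $\Pr(G\mid p)$.

A *best equilibrium* is one that maximizes the profit of type $G$.

### 3.4 Results

Suppose both types charge the marginal consumer's willingness to pay. Their profits at coverage $r$ are
$$f_G(r,t)=\pi(t\zeta(r))\,y(r,t),\qquad f_B(r,t)=\pi(t\zeta(r))\,x(r,t).$$
Define the *pooling profit* and the *separating profit* by
$$P(t)=\max_r f_G(r,t),\qquad S(t)=\max\{y:\ \text{some purchase rule has sales }(x,y)\text{ with }x\le v\}.$$
We call $r$ *optimal* at $t$ if it attains $P(t)$. The function $P$ is the profit studied by FS.

**Lemma 1.** *A best equilibrium exists, and in it the high quality firm earns*
$$V(t)=\max\{P(t),S(t)\}.$$
*In any best equilibrium, the low quality profit $\Pi_B$ satisfies one of the following:*

*(i) $\Pi_B=v$, and $V(t)=S(t)$;*

*(ii) $\Pi_B=f_B(r,t)>v$ for an optimal $r$, and $V(t)=P(t)$.*

To earn $S(t)$, the high quality firm charges $1$ and the low quality firm charges $v$. Consumers are indifferent at the high price. Those with the best signals buy, up to the point where imitation would become profitable. FS find no separating equilibrium because in their analysis all indifferent consumers buy.

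The outcome does not hinge on all consumers being indifferent. If $0<t<1$ and $S(t)>P(t)$, it is a limit of equilibria in which the low quality firm sometimes imitates and only the marginal consumers are indifferent at the high price. We verify this after the proof of Lemma 1.

#### 3.4.1 A Market with Any Mix of Sources and Consumers

**Proposition 1.** *Fix any joint distribution of reliability and cues, any $v\in[0,1)$ and any $\mu\in(0,1)$.*

*(a) There is $t_0>0$ such that $V$ is strictly decreasing on $[0,t_0]$.*

*(b) For all $0\le t_1<t_2<t_3\le1$,*
$$V(t_2)\le(1+\eta)\max\{V(t_1),V(t_3)\},\qquad 
\eta=\begin{cases}\dfrac1{48\sqrt3}<0.0121&\text{if }\mu\le\frac12,\\[2mm] \dfrac1{32}&\text{if }\mu>\frac12.\end{cases}$$

*(c) If $\mu=1/2$, then $V$ is strictly increasing on the (possibly empty) interval where $\bar w(t)\ge5/6$.*

*(d) Suppose that*
$$v\ge\mu(1-2\mu)(1-v),\tag{1}$$
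*which holds whenever $\mu\ge1/2$ or $v\ge1/9$. For $t<t'$ and any best equilibria at these precisions, $\Pi_B(t')\le\Pi_B(t)$. The inequality is strict unless $\Pi_B(t)=v$.*

Part (b) says that $V$ is uniformly close to a U-shaped curve. Indeed, the function $\hat V(t)=\max\{\min_{[0,t]}V,\min_{[t,1]}V\}$ is quasi-convex, and $\hat V\le V\le(1+\eta)\hat V$.

A hump can form when the marginal buyer is mildly pessimistic. Precision lowers the price she accepts, but it also shrinks the group of strong pessimists who do not buy. A tall hump needs both effects to be strong. But when both are strong, the firm does better by serving everyone at low precision or by serving only optimists at high precision. These two alternatives cut off the sides of the hump.

Part (d) rests on three facts. Optimal coverage shrinks as precision rises, and the consumers who are dropped are disproportionately customers of the low quality firm. At fixed coverage, that firm loses more in sales than it can gain in price. Finally, once separation is best for the high quality firm, it remains so.

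#### 3.4.2 A Market with Naive and Sophisticated Consumers

In the FS market there are no humps at all.

**Proposition 2.** *Consider a two-precision market with $\mu=1/2$ and $\gamma\in[1/2,1]$. For every $\lambda\in[0,1]$ and every $v\in[0,1)$, there is $t^*\in(0,1)$ such that, in best equilibria:*

*(a) High quality profit is strictly decreasing on $[0,t^*]$ and strictly increasing on $[t^*,1]$.*

*(b) Low quality profit is strictly decreasing as long as it exceeds $v$. If it reaches $v$, it stays there.*

The only candidate for a hump is the price aimed at naive consumers with a bad report. The proof shows that whenever profit at this price peaks, either another pooling price or separation does strictly better.

A best equilibrium need not be pooling, even for small $v$. The same proof nevertheless covers the FS selection on a range that contains theirs. Their cutoff is at most $1/5$: at $\lambda=0$ and $t=1$, the pooled low quality profit is $(3+v)/16<v$ for $v\in(1/5,5/9)$.

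**Corollary 1.** *In the setting of Proposition 2, let $v<1/3$. Then $P$ is strictly decreasing up to an interior threshold and strictly increasing after it. The profit $f_B$ at optimal coverage is strictly decreasing in $t$.*

## 4 Extensions

### 4.1 Smoothly Distributed Reliability

Suppose that, apart from a possible atom at zero, $U$ has a density $\phi$ that is positive and continuous on an interval $(\underline u,\bar u)$ and zero elsewhere. We say that $U$ has an *increasing generalized failure rate* if $u\phi(u)/\Pr(U>u)$ is nondecreasing on that interval. This condition is standard in pricing (Lariviere 2006). Every log-concave density satisfies it.

**Proposition 3.** *If $U$ has an increasing generalized failure rate, then for every $\mu\in(0,1)$ and $v\in[0,1)$ there is $t^*\in(0,1]$ such that $V$ is strictly decreasing on $[0,t^*]$ and strictly increasing on $[t^*,1]$.*

By Proposition 1(c), the threshold is interior if $\mu=1/2$ and $\mathbb E\theta>2/3$.

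### 4.2 The Limits of the Results

**Pooling alone does not give a U-shape.** Take the FS market with $\lambda=1/2$ and $v=3/5$. The marginal signal $-1/2$ gives $f_G=(8-t)(7+t)/80$, which peaks at $t=1/2$ with value $45/64>0.7$. At that precision, the marginal signals $-1$ and $0$ give $0.7$ and $0.6$, and higher ones give at most $0.5$. The low quality firm earns $39/64>v$, so pooling is an equilibrium nearby. Thus the best pooling equilibrium has a strict local maximum of high quality profit at $h=3/4$. Separation yields $S(1/2)=0.81$ and removes the hump.

**Proposition 2 does not extend to $\gamma=2/5$.** Take $\mu=1/2$, $\gamma=v=2/5$ and $\lambda=5/6$. The marginal signal $-2/5$ gives $f_G=(0.7-0.12t)(5+t)/6$, which peaks at $t=5/12$ with value $169/288$. At that precision, the marginal signals $-1$ and $0$ give $23/40$ and $7/12$, and higher ones give at most $1/3$. Every purchase rule has $y-x\le\gamma t$, so $S\le17/30$. All of these numbers are below $169/288$, so $V$ has a strict local maximum.

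**A hump can exceed 0.75%.** Take $\mu=1/2$ and $v=0$, so that $V=P$ by Lemma A.1 below. Let $U=1$ with probability $2/5$, and otherwise let $U$ be uniform on $[0,u]$ with $u=0.193$. Then $F$ has density $c=0.3/u$ on $[-u,u]$.

At $t=1$, the derivative of $2f_G=(1+z)y$ with respect to a marginal signal $z\in(-u,u)$ is
$$y-c(1+z)^2\le1-c(1-u)^2<0 .$$
The marginal signals $-1$, $-u$ and $1$ give $2f_G=0$, $0.807$ and $0.8$. Hence $r=4/5$ is optimal at $t=1$. Optimal coverage is at least $4/5$ at lower precisions, by Step 1 in the proof of Proposition 1(d). Therefore
$$2V(t)=\max\{1-t,\ (1-ut)(4+t)/5\}.$$
Now $2V(0.193)<0.80737$, $2V(0.6)>0.81346$ and $2V(1)=0.807$. So the smallest valid $\eta$ for an even prior lies between $0.0075$ and $0.0121$. We have not determined it exactly.

**Condition (1) cannot be omitted.** Take $\mu=1/10$, $v=0$ and $U\equiv1$, so that $\pi(s)=(1+s)/(10-8s)$. At $t=1/4$ and $t=1/2$, selling only after good reports gives the high quality firm $25/256$ and $3/16$. Selling to everyone gives only $1/16$ and $1/28$. The low quality profit therefore rises from $15/256$ to $16/256$.

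## 5 Conclusions and Implications

We have studied the equilibrium that is best for the high quality firm as all sources improve proportionally. In the FS market, the U-shape holds for every quality gap once the firm may separate. For general markets, the early loss from precision is always present, and departures from a U-shape are small. Under condition (1), the low quality firm never benefits.

Consider a high quality firm that ranks information environments within some range of precision, taking the prior as given. The better of the two extremes is within 3.2% of the best point in the range, and within 1.21% if the prior is at most one half. This guarantee does not depend on who is talking about the product or on how well listeners can judge them. Whether it survives quality-dependent costs or more than two quality levels remains open.

## Appendix A

### Preliminaries

The function $\zeta$ is nonincreasing and left-continuous, with $\zeta(1/2)\ge0>\zeta(1)$. The function $M$ is concave, symmetric about $1/2$, zero at $0$ and $1$, and positive in between. Its maximum is $M(1/2)=\mathbb E\theta/2$. For $r>0$ put $e(r)=M(r)/r$. This function is nonincreasing, and $\max\{\zeta(r),0\}\le e(r)\le1$.

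The profit $f_G$ is upper semicontinuous in $r$, and continuous in $t$ uniformly in $r$. So $P$ is attained and continuous. Coverages $1$ and $1/2$ give
$$P(t)\ge\pi(-t),\qquad P(t)\ge m\bar w(t)\ge m\left(\tfrac12+tM(r)\right)\quad\text{for every }r.\tag{A.1}$$
In particular, optimal coverages are positive. If $r>0$ and $\zeta(r)\ge0$, then $r<1$ and hence $\partial_tf_G(r,t)>0$.

The likelihood ratio $(1+tz)/(1-tz)$ is nondecreasing in $z$. By the Neyman–Pearson lemma, the maximum defining $S(t)$ is attained by a threshold rule. For $t<1$, this is the rule whose coverage solves $x(r,t)=v$. The constant rule $d=v$ shows that $S(t)\ge v$.

If $d$ is a purchase rule with sales $(x,y)$ and $p\le1$, then $pd$ is also a purchase rule. Hence
$$px\le v\quad\Longrightarrow\quad py\le S(t).\tag{A.2}$$

Coverage $1/2$ has sales $(1-\bar w,\bar w)$. Mixing it with never buying or always buying, so that $x=v$, gives
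$$S(t)\ge\min\{v/\ell,\ 1-\ell(1-v)\}\quad\text{for every }\ell>0\text{ with }\ell\ge\frac{1-\bar w(t)}{\bar w(t)}.\tag{A.3}$$

**Lemma A.1.** *If $v=0$, then $S(t)=0$ for $t<1$, and $S(1)\le P(1)$. If $v>0$, then $S$ is continuous and strictly increasing on $[0,1]$. In that case, for $0<t<1$, its right derivative satisfies*
$$\frac{tS'_+(t)}{S(t)}=\frac{te(\rho)}{1+te(\rho)}\cdot\frac{2}{1-t\zeta(\rho+)},\tag{A.4}$$
*where $\rho=\rho(t)$ solves $x(\rho,t)=v$. In both cases, $\max\{P,S\}$ is continuous.*

*Proof.* If $v=0$, a feasible rule buys only after conclusive good signals. So $S(t)=0$ for $t<1$, and $S(1)=2F(\{1\})=f_G(F(\{1\}),1)\le P(1)$.

Let $v>0$ and $t<1$. The function $x(r,t)$ is continuous and strictly increasing in $r$, and it is strictly decreasing in $t$ for $0<r<1$. Thus $\rho(t)\in[v,1)$ is continuous and strictly increasing. Since $x+y=2r$, we have $S=2\rho-v$. The inverse function $t=(\rho-v)/M(\rho)$ has right derivative $(1-t\zeta(\rho+))/M(\rho)>0$, which gives (A.4).

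Coverage $\rho(t)$ remains feasible at precision $1$, so $S(1)\ge S(t)$. Conversely, the sales of any rule change by at most $1-t$ between precisions $1$ and $t$. Scaling a rule that attains $S(1)$ by $v/(v+1-t)$ therefore gives
$$S(t)\ge\frac{v}{v+1-t}\,\bigl(S(1)-(1-t)\bigr).$$
This proves continuity at $1$. ∎

### Proof of Lemma 1

*Upper bound.* Take an equilibrium with profits $\Pi_G,\Pi_B$. Every price below $v$ sells to everyone, so $\Pi_B\ge v$. Prices above $1$ sell nothing. If $\Pi_B=v$, then every price satisfies $px\le v$, and (A.2) gives $\Pi_G\le S(t)$.

Suppose $\Pi_B>v$. Then $\sigma_B$-almost every price exceeds $v$ and gives type $B$ positive sales, so it has $\nu(p)>0$. With respect to $\mu\sigma_G+(1-\mu)\sigma_B$, the distributions $\sigma_G$ and $\sigma_B$ have densities $\nu/\mu$ and $(1-\nu)/(1-\mu)$. It follows that $\sigma_B$ is absolutely continuous with respect to $\sigma_G$. Hence $\sigma_B$-almost every price maximizes the profit of both types.

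On the set $\{\nu>\mu\}$, the first density strictly exceeds the second. That set therefore cannot have $\sigma_B$-probability one. So some price $p>v$ with $0<\nu(p)\le\mu$ maximizes the profit of both types.

If $t>0$, willingness to pay at this price is strictly increasing in $z$. Consumers thus use a threshold rule with some coverage $r>0$, and $p\le\pi(t\zeta(r))$ because $\nu(p)\le\mu$. Consequently
$$\Pi_G=p\,y(r,t)\le f_G(r,t)\le P(t).$$
If $\Pi_G=P(t)$, then $r$ is optimal, $p=\pi(t\zeta(r))$ and $\Pi_B=f_B(r,t)$. If $t=0$, both types have the same sales, so $\Pi_G=\Pi_B\le m=P(0)=f_B(1,0)$ and the same conclusion holds.

*Attainment.* Set $\nu=0$ at unused prices, and let everyone buy at prices up to $v$. An unused price gives type $B$ at most $v$. By (A.2), it gives type $G$ at most $S(t)$.

If $S(t)\ge P(t)$, let $G$ charge $1$ and $B$ charge $v$. At price $1$, consumers follow a rule that attains $S(t)$. We may take this rule to reject after conclusive bad signals, which have probability zero under $G$. All other consumers are indifferent. Type $B$ earns at most $v$ by imitating, and type $G$ earns $S(t)\ge v$. So this is an equilibrium.

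If $P(t)>S(t)$, let both types charge $\pi(t\zeta(r))$ for an optimal $r$, and let consumers use coverage $r$. By (A.2), $f_B(r,t)>v$. Neither type gains by deviating.

Thus the highest equilibrium profit is $V(t)$. The two cases of the upper bound give (i) and (ii). ∎

*Approximation by partial separation.* Let $0<t<1$ and $S(t)>P(t)$, so that $v>0$. For $p<1$ close to $1$, choose $r$ with $x(r,t)=v/p$. As $p\to1$, we have $p\,y(r,t)\to S(t)>P(t)$, so eventually $p>\pi(t\zeta(r))$. Some belief $\nu\in(\mu,1)$ then makes the consumer with signal $\zeta(r)$ indifferent at $p$.

Let $G$ charge $p$. Let $B$ charge $p$ with probability $\mu(1-\nu)/((1-\mu)\nu)$ and charge $v$ otherwise. With coverage $r$ at $p$ and belief zero elsewhere, this is an equilibrium. Its profits are $p\,y(r,t)$ and $v$.

*Off-path beliefs.* FS describe passive beliefs when the Intuitive Criterion of Cho and Kreps (1987) is silent, whereas we use pessimistic ones. For $t<1$ our equilibria pass that criterion. The most favorable response to a price $p\le1$ gives both types revenue $p$. Since $\Pi_B\le\Pi_G$, a price that is equilibrium dominated for $B$ is also equilibrium dominated for $G$.

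### Proof of Proposition 1

**Part (a).** As $t\to0$, $f_G(r,t)\to mr$ uniformly in $r$. So optimal coverages tend to $1$, and $P(t)\to m>v=S(0)$. Moreover,
$$\partial_t\log f_G(r,t)=\zeta(r)\frac{\pi'(t\zeta(r))}{\pi(t\zeta(r))}+\frac{e(r)}{1+te(r)}\ \longrightarrow\ \zeta(1)(\delta-\beta)<0$$
as $(r,t)\to(1,0)$. Choose $r_0<1$ and $t_0>0$ such that this derivative is negative on $[r_0,1]\times[0,t_0]$. Shrink $t_0$ so that on $[0,t_0]$ we have $V=P$ and all optimal coverages exceed $r_0$. If $t<t'\le t_0$ and $r'$ is optimal at $t'$, then
$$V(t')=f_G(r',t')<f_G(r',t)\le V(t).$$

**Part (b).** Since $S(t_2)\le S(t_3)$, it suffices to prove the inequality for $P$. Write $\max\{P(t_1),P(t_3)\}=mW$, and suppose that $P(t_2)=f_G(r,t_2)>mW$. Then $\zeta(r)=-u<0$, since otherwise $f_G(r,\cdot)$ is increasing. Write $M=M(r)$.

By continuity, there are $t_-\in[t_1,t_2)$ and $t_+\in(t_2,t_3]$ with $f_G(r,t_\pm)=mW$. These are two roots of the polynomial on the left below. Comparing coefficients of $t^2$ gives
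$$(1-\delta ut)(r+Mt)-W(1-\beta ut)=\delta uM\,(t-t_-)(t_+-t).$$
The left side is positive at $t_2$, so $\delta>0$ and $M>0$. Therefore
$$\Delta:=\frac{P(t_2)}{mW}-1\le\frac{\delta uM\,(t_+-t_-)^2}{4W(1-\beta ut_2)}.$$

Put $s=ut_+$. Sales are at most $1$, so the first bound in (A.1) gives
$$\pi(-s)\ge f_G(r,t_+)=mW\ge\pi(-t_1)\ge\pi(-t_-).\tag{A.5}$$
Hence $s\le t_-<1$, and $t_+-t_-\le t_+-s\le t_+(1-s)$. The second bound in (A.1), applied at $t_3$, gives $t_+M\le W-\frac12$. Combining these estimates,
$$\Delta\le\frac{\delta s(1-s)^2}{4(1-\beta ut_2)}\left(1-\frac1{2W}\right).\tag{A.6}$$

For every prior, $\delta\le1$ and $1-\beta ut_2\ge1-s$, and (A.5) gives $W\le1$. Thus $\Delta\le s(1-s)/8\le1/32$.

If $\mu\le1/2$, then $\beta\le0$ and $1-\beta ut_2\ge1$. Put $\xi=\delta s\le s$. By (A.5), $W\le1-\xi$, and so $\xi<1/2$. Now (A.6) yields
$$\Delta\le\frac{\xi(1-\xi)(1-2\xi)}8\le\frac1{48\sqrt3},$$
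where the maximum is attained at $1-2\xi=1/\sqrt3$.

**Part (c).** Here $\beta=0$, $m=(1+v)/2$ and $\delta=(1-v)/(1+v)$. Fix $t<1$ with $\bar w(t)\ge5/6$. We show that $V$ exceeds $V(t)$ immediately to the right of $t$. This suffices, because the continuous function $V$ can then attain its maximum over a closed subinterval only at the right endpoint.

If $V(t)=S(t)$, then $v>0$ and Lemma A.1 applies. Otherwise $V(t)=f_G(r,t)>S(t)$ for an optimal $r$, and it is enough to show that $\partial_tf_G(r,t)>0$.

Suppose not. Then $\zeta(r)=-u<0$, so $r>1/2$. With $b=\delta ut$, the inequality $\partial_tf_G\le0$ implies $tM(r)\le b/(1-b)$. By (A.1), $m(1-b)\ge P(t)\ge5m/6$, so $b\le1/6$. By (A.3) with $\ell=1/5$,
$$m>S(t)\ge\min\{5v,(4+v)/5\}.$$
Since $(4+v)/5>m$, we get $5v<m$. Hence $v<1/9$ and $\delta>4/5$. Finally, $\zeta\ge-u$ on $[1/2,r]$, so
$$\frac13\le tM(1/2)\le tM(r)+\frac{tu}2\le\frac b{1-b}+\frac b{2\delta}\le\frac15+\frac5{48}<\frac13 .$$
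This is a contradiction.

**Part (d).** Define
$$\varepsilon(s)=\frac{s\pi'(s)}{\pi(s)}=\frac{(\delta-\beta)s}{(1+\delta s)(1+\beta s)} .$$
Its derivative has the sign of $1-\delta\beta s^2$, so $\varepsilon$ is strictly increasing on $(-1,1)$. For $r>0$ and $\tau\in(0,1)$, write $s=\tau\zeta(r)$ and $k=\tau e(r)$. Then
$$\tau\,\partial_\tau\log f_G=\varepsilon(s)+\frac k{1+k},\qquad \tau\,\partial_\tau\log f_B=\varepsilon(s)-\frac k{1-k}.\tag{A.7}$$

We first show that (1) implies
$$\varepsilon(s)<\frac k{1+k}\cdot\frac{1+s}{1-s}\le\frac k{1-k}.\tag{A.8}$$
The second inequality follows from $s\le k$ and $k\ge0$. The first is immediate if $s<0$. If $s=0$, it holds because $r<1$ and hence $k>0$. Let $s>0$. Condition (1) is equivalent to $\delta-\beta\le1$, so $\delta-\beta\le\min\{1,1+\delta\}\le1+\delta s$. Also $1+\beta s>1-s$. Thus $\varepsilon(s)<s/(1-s)$, and $k\ge s$ completes the proof of (A.8).

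In the following steps, $t<t'$.

*Step 1: if $r$ is optimal at $t$ and $r'$ is optimal at $t'$, then $r'\le r$.* This is a single-crossing argument of the kind in Milgrom and Shannon (1994). Suppose $r<r'$. If $\zeta(r)=\zeta(r')$, then $r'$ has the same price and strictly larger sales at $t<1$, contradicting the optimality of $r$. So $\zeta(r)>\zeta(r')$ and $e(r)\ge e(r')$. By (A.7), the ratio $f_G(r,\cdot)/f_G(r',\cdot)$ is strictly increasing on $[t,t']$. It is at least $1$ at $t$ and at most $1$ at $t'$, which is impossible.

*Step 2: for such $r$ and $r'$, $f_B(r',t')<f_B(r,t)$.* By (A.7) and (A.8), $f_B(r',\cdot)$ is strictly decreasing. By Step 1, $e(r')\ge e(r)$. Therefore
$$f_B(r',t')<f_B(r',t)=f_G(r',t)\frac{1-te(r')}{1+te(r')}\le f_G(r,t)\frac{1-te(r)}{1+te(r)}=f_B(r,t).$$

*Step 3: if $f_G(r',t')\ge S(t')$ and $f_B(r',t')>v$, then $P(t)>S(t)$.* This is clear when $v=0$, since $S(t)=0$. Let $v>0$ and $0<\tau<t'$. We have $x(r',\tau)\ge x(r',t')>v$, so $\rho(\tau)<r'$. Hence $e(\rho)\ge e(r')$ and $\zeta(\rho+)\ge\zeta(r')$. With $s=\tau\zeta(r')$ and $k=\tau e(r')$, formulas (A.4), (A.8) and (A.7) give
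$$\frac{\tau S'_+(\tau)}{S(\tau)}\ge\frac k{1+k}\left(1+\frac{1+s}{1-s}\right)>\frac k{1+k}+\varepsilon(s)=\tau\,\partial_\tau\log f_G(r',\tau).$$
The ratio $S/f_G(r',\cdot)$ is continuous on $[0,t']$ and has a positive right derivative in the interior. So it is strictly increasing, and $S(t)<f_G(r',t)\le P(t)$.

*Step 4.* If $\Pi_B(t')=v$, the claim follows from $\Pi_B(t)\ge v$. Otherwise, case (ii) of Lemma 1 holds at $t'$. By Step 3, $P(t)>S(t)$, so case (ii) also holds at $t$. Step 2 then gives $\Pi_B(t')<\Pi_B(t)$. ∎

### A Criterion for an Exact U-Shape

Local maxima below need not be strict.

**Lemma A.2.** *Let $J$ be either $V$ or $P$.*

*(i) If $J$ has no local maximum in $(0,1)$, then there is $t^*\in(0,1]$ such that $J$ is strictly decreasing on $[0,t^*]$ and strictly increasing on $[t^*,1]$.*

*(ii) If $t\in(0,1)$ is a local maximum of $J$, then $J(t)=P(t)$. Moreover, every optimal $r$ satisfies $\partial_tf_G(r,t)=0$, $\zeta(r)<0$ and $r<1$.*

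*Proof.* (i) By continuity, $J(t_2)<\max\{J(t_1),J(t_3)\}$ whenever $t_1<t_2<t_3$. So $J$ is strictly monotone on each side of a minimizer $t^*$. The proof of Proposition 1(a) shows that $t^*>0$.

(ii) If $J=V$ and $V(t)=S(t)$, then $v>0$ and $S$ is strictly increasing, which rules out a local maximum. So $J(t)=P(t)$. For an optimal $r$, we have $f_G(r,\cdot)\le J$ with equality at $t$, and hence $\partial_tf_G(r,t)=0$. That derivative is positive if $\zeta(r)\ge0$ and negative if $r=1$. ∎

### Proof of Proposition 2

Part (b) is a case of Proposition 1(d). For part (a), recall that $\pi(s)=m(1+\delta s)$, with $m\delta=(1-v)/2$ and $v=m(1-\delta)$.

Suppose $t\in(0,1)$ is a local maximum of $V$, and let $r$ be optimal. An optimal coverage includes its whole marginal atom. By Lemma A.2, that atom is negative and is not the lowest one. Hence $0<\lambda<1$, $\gamma<1$ and $\zeta(r)=-\gamma$. Put
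$$a=\frac{\lambda\gamma}2,\qquad s=\gamma t,\qquad y=1-a(1-t),\qquad D=y+at,\qquad p=m(1-\delta s).$$
Then $V(t)=py$. The condition $\partial_tf_G=0$ reads $\delta\gamma y=a(1-\delta s)$, which gives
$$\delta=\frac{\lambda}{2D},\qquad 1-\delta s=\frac yD,\qquad pa=\frac{1-v}2\,\gamma y.\tag{A.9}$$

*Step 1: comparison with selling to everyone.* Optimality requires $y^2/D\ge1-\delta t$, that is, $y^2-D\ge-at/\gamma$. Since $y^2-D=-a+a^2(1-t)^2$ and $a\le\gamma/2$,
$$t\ge\gamma\bigl(1-a(1-t)^2\bigr)\ge\gamma-\frac{\gamma^2(1-t)^2}2\ge\frac12-\frac{(1-t)^2}8 .$$
The last step holds because the preceding expression is increasing in $\gamma\in[1/2,1]$. Thus $t\ge2\sqrt3-3>0.46$. It follows that $s>0.23$ and $D=1+a(2t-1)>0.96$.

*Step 2: comparison with the price $m$.* This price loses only the naive consumers with bad reports. So $y(1-\delta s)\ge y-(1-\lambda)(1-s)/2$. By (A.9),
$$(1-\lambda)(1-s)\ge2\delta sy=\lambda s(1-\delta s)\ge\lambda s(1-s).$$
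Hence $\lambda\le1/(1+s)$, and
$$\delta<\frac1{2(0.96)(1.23)}<\frac37<\frac{0.46}{1+0.23^2}<\frac{2s}{1+s^2}.\tag{A.10}$$

*Step 3: comparison with separation.* Let $\ell=(1-s)/(1+s)$. This equals $(1-\bar w)/\bar w$ and is less than $2/3$. The inequality $\delta(1+s^2)<2s$ from (A.10) is equivalent to $(1-\delta)(1+s)>(1-s)(1-\delta s)$. Therefore
$$v/\ell>p\ge py.$$
Next, $1-p=(1-v)(1+s)/2$ and $p(1-y)=pa(1-t)$. Using (A.9) and $y\ge1/2$,
$$1-py=\frac{1-v}2\bigl(1+s+y(\gamma-s)\bigr)\ge\frac{1-v}2\left(1+\frac{s+\gamma}2\right)>0.68\,(1-v)>\ell(1-v).$$
Both terms in (A.3) thus exceed $py$. So $S(t)>V(t)$, a contradiction. Lemma A.2(i) now provides $t^*\in(0,1]$.

*Step 4: the threshold is interior.* Every coverage with a negative marginal signal earns at most $\pi(-t/2)$, and $\pi(-1/2)=(1+3v)/4$. At $t=1$ we have $\bar w\ge3/4$. By (A.1) and (A.3),
$$P(1)\ge\frac{3(1+v)}8>\frac{1+3v}4\quad\text{if }v<\frac13,$$
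$$S(1)\ge\min\left\{3v,\frac{2+v}3\right\}>\frac{1+3v}4\quad\text{if }v>\frac19 .$$
By continuity, $V(t)>\pi(-t/2)$ near $t=1$. There, $V$ is the maximum of $S$ and the functions $f_G(r,\cdot)$ with $\zeta(r)\ge0$. All of these are nondecreasing, so $t^*<1$. ∎

### Proof of Corollary 1

Steps 1 and 2 of the preceding proof compare pooling prices only, so they apply to any local maximum of $P$ in $(0,1)$. They give $\delta<3/7$, that is, $v>2/5$. Hence $P$ has no such maximum when $v<1/3$, and Lemma A.2(i) applies. The bound on $P(1)$ in Step 4 makes the threshold interior. The statement about $f_B$ is Step 2 in the proof of Proposition 1(d). ∎

### Proof of Proposition 3

Suppose $t_0\in(0,1)$ is a local maximum of $V$. By Lemma A.2, $V(t_0)=P(t_0)$, and an optimal coverage is below $1$ and has a negative marginal signal $-u_0$. Since $F$ has no atoms away from zero, $u_0\in(\underline u,\bar u)$.

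We now vary precision while holding the price fixed. Put $s=t_0u_0$. At precision $s/u$, the price $\pi(-s)$ has marginal signal $-u$, and high quality sales are
$$Y(u)=1-\frac12\int_u^{\bar u}\left(1-\frac{sw}u\right)\phi(w)\,dw .$$
For $u$ near $u_0$ we have $V(s/u)\ge\pi(-s)Y(u)$, with equality at $u_0$. So $Y$ has a local maximum at $u_0$. Differentiation gives
$$Y'(u)=\frac{\phi(u)}2\bigl(1-s-sK(u)\bigr),\qquad K(u)=\frac{\int_u^{\bar u}w\phi(w)\,dw}{u^2\phi(u)} .$$

Write $\bar\Phi(u)=\Pr(U>u)$ and $H(u)=u\phi(u)/\bar\Phi(u)$. Integrating by parts,
$$K(u)=\frac1{H(u)}\left(1+\int_1^\infty\frac{\bar\Phi(cu)}{\bar\Phi(u)}\,dc\right).$$
The integrand equals $\exp\left(-\int_1^cH(bu)\,db/b\right)$ if $cu<\bar u$, and is zero otherwise. Since $H$ is nondecreasing, the integrand is nonincreasing in $u$. When $u$ rises to $u'$, it falls from a positive value to zero for every $c\in(\bar u/u',\bar u/u)$.

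The integral is therefore strictly decreasing in $u$, while $1/H$ is positive and nonincreasing. So $K$ is strictly decreasing. Thus $Y'$ vanishes at most once, and it changes sign from negative to positive at any zero. Hence $Y$ has no local maximum in $(\underline u,\bar u)$, a contradiction. Lemma A.2(i) completes the proof. ∎
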